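# Sequential Win Statistics under Continued Follow-up and Unrestricted Monitoring

Claude

*Autonomous unpublished manuscript*

**Summary.** Zhang and Wu (2024) proved that sequential win and loss statistics are jointly normal, with canonical covariance, when the number of looks is fixed and each patient's record is frozen after one stage. We remove both restrictions. Our Gaussian approximation allows continued follow-up and is uniform in the number and spacing of the looks. It also covers boundaries computed from the same data. Error spending with an estimated covariance is therefore asymptotically exact however often the trial is monitored, with no condition on the rank of the correlation matrix. The main tool is a stability property of Gaussian first-passage laws that does not depend on the dimension. We then determine what remains of the canonical distribution. If deaths are scored at once and lower tiers at a fixed horizon, we give necessary and sufficient conditions for the canonical correlations to be exact or conservative. They are conservative under every log-concave accrual curve. If hospitalizations are scored during follow-up, no accrual curve gives this guarantee, and in the worst case the looks are independent.

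*Key words:* Sequential Design; Win Ratio; Net Benefit; Continued Follow-up; Error Spending; Inverse First-Passage Problem

## 1. Introduction

A hierarchical composite endpoint compares each treated patient with each control on several outcomes, taken in order of clinical priority. The proportions of wins and losses give the Net Benefit (NB) of Buyse (2010) and the Win Ratio (WR) of Pocock and others (2012). Bebu and Lachin (2016) developed their fixed-sample theory through U-statistics.

Interim monitoring requires the joint law of these statistics across looks. Zhang and Wu (2024) showed that it is asymptotically normal with the canonical, independent-increments covariance. Related results are due to Nowak and others (2022) and Bergemann and Hanson (2026). In all of them the result of a pair never changes once recorded. Zhang and Wu cautioned that the canonical law might fail if follow-up continued. Bergemann and Hanson reported simulations suggesting that it might persist, and left the question open.

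Under continued follow-up, Schoenfeld and others (2022) and Mao and Kim (2026) estimate the covariance across looks and spend the error recursively, as Slud and Wei (1982) did for the Gehan statistic. The closest result to ours is Theorem 1 of Mao and Kim. It proves asymptotic validity for a fixed number of looks with a positive definite limiting correlation matrix. Frequent monitoring violates both conditions. Gaussian approximations over high-dimensional rectangles (Chernozhukov and others, 2026) do not close the gap, because they concern nonrandom boundaries. A spending boundary is computed from the data that it monitors, and its errors pass through as many recursive steps as there are looks.

This paper makes two contributions.

1. Theorem 1 extends the theorem of Zhang and Wu to continued follow-up, uniformly in the number of looks, and to data-dependent boundaries. Its first two parts use standard empirical process tools; see Gu and Lai (1991) for related limit theorems for censored rank statistics. Its third part rests on Lemma 1, which is the main new step.
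2. Theorem 2, Corollary 2 and Proposition 1 answer the question about the canonical law. They show when it is exact, when it is conservative, and how badly it can fail.

One step of Lemma 1 adapts the argument of Loynes (1970) for the uniqueness of barriers. Uniqueness in the inverse first-passage problem is known for Brownian motion (Ekström and Janson, 2016; Beiglböck and others, 2018). We need stability as well as uniqueness, for non-Markov processes, and uniformly over boundaries that may depend on the path.

Section 2 defines the statistics, and Section 3 states the main results. Section 4 treats Type I error and power. Section 5 gives the worst case for canonical boundaries, and Section 6 concludes. Proofs are in the Appendix.

## 2. Derived Win Statistics under Continued Follow-up

### 2.1 Basic Setting

Let $\mathcal D_1,\dots,\mathcal D_m$ and $\mathcal D'_1,\dots,\mathcal D'_n$ be two independent i.i.d. samples of complete patient records, and let $N=m+n$. Look $k=1,\dots,K$ uses the first $m_k$ treated and $n_k$ control records. These numbers are deterministic and nondecreasing, with $m_K=m$ and $n_K=n$.

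The win and loss kernels $\varphi_{wk},\varphi_{lk}\in[0,1]$ may depend on the look. They use only what has been observed by then. Write $\varphi_k=(\varphi_{wk},\varphi_{lk})^\top$ and
$$
U_k=\frac1{m_kn_k}\sum_{i\le m_k}\sum_{j\le n_k}\varphi_k(\mathcal D_i;\mathcal D'_j),\qquad \tau_k=\mathbf EU_k .
$$

In the *frozen design* of Zhang and Wu, $\varphi_k$ does not depend on $k$. For *staggered entry with continued follow-up*, we include the entry time in the record and take $m_k=m$ and $n_k=n$. A pair counts as a tie until both members have entered.

Put $\psi^i_k=\mathbf E[\varphi_k(\mathcal D_i;\mathcal D'_1)\mid\mathcal D_i]$ and $\psi'^j_k=\mathbf E[\varphi_k(\mathcal D_1;\mathcal D'_j)\mid\mathcal D'_j]$. The Hájek projection of $U_k-\tau_k$ is
$$
\hat U_k=\frac1{m_k}\sum_{i\le m_k}(\psi^i_k-\tau_k)+\frac1{n_k}\sum_{j\le n_k}(\psi'^j_k-\tau_k).
$$
Let $G=(G_1,\dots,G_K)$ be centered Gaussian with the covariance of $\hat U$. For $p\le q$,
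$$
\mathbf{Cov}(G_p,G_q)=\frac{\mathbf{Cov}(\psi^1_p,\psi^1_q)}{m_q}+\frac{\mathbf{Cov}(\psi'^1_p,\psi'^1_q)}{n_q}. \tag{2.1}
$$

To estimate this law, let $\hat\psi^i_k=n_k^{-1}\sum_{j\le n_k}\varphi_k(\mathcal D_i;\mathcal D'_j)$, and define $\hat\psi'^j_k$ symmetrically. With independent standard normal multipliers $\xi_i,\xi'_j$, set
$$
G^*_k=\frac1{m_k}\sum_{i\le m_k}\xi_i(\hat\psi^i_k-U_k)+\frac1{n_k}\sum_{j\le n_k}\xi'_j(\hat\psi'^j_k-U_k).
$$
Given the data, $G^*$ is Gaussian with the usual influence-function estimate of (2.1).

### 2.2 Net Benefit and Win Ratio

Take $f(x,y)=x-y$ for NB and $f(x,y)=\log(x/y)$ for WR. Let $\sigma_k^2$ be the variance of $\nabla f(\tau_k)^\top G_k$, and let $\hat\sigma_k^2$ be the conditional variance of $\nabla f(U_k)^\top G_k^*$. Define
$$
T_k=\frac{f(U_k)-f(\tau_k)}{\hat\sigma_k},\qquad
Z_k=\frac{\nabla f(\tau_k)^\top G_k}{\sigma_k},\qquad
Z^*_k=\frac{\nabla f(U_k)^\top G^*_k}{\hat\sigma_k}.
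$$
If these expressions are undefined for a sample, set $T_k=0$ and let $Z_k^*$ be an independent standard normal variable.

Under $H_0:\tau_{wk}=\tau_{lk}$ for all $k$, the statistic $T_k$ is the sequential test statistic. With staggered entry, the WR and its standard error are the usual ones computed from enrolled patients. The NB is the usual one multiplied by the fraction of planned pairs enrolled.

## 3. Sequential Design based on Derived Win Statistics

For a real sequence $x$, write $\|x\|=\max_k|x_k|$ and $\operatorname{tv}(x)=|x_1|+\sum_{k\ge2}|x_k-x_{k-1}|$. The norm $\|\cdot\|$ also denotes the maximum over both components of a sequence of pairs. Fix constants $c_0>0$ and $V<\infty$.

**Condition A1.** $\min(m_1,n_1)\ge c_0N$.

**Condition A2.** $\mathbf E\operatorname{tv}\{(\varphi_{\nu k}(\mathcal D_1;\mathcal D'_1))_{k\le K}\}^2\le V^2$ for $\nu=w,l$.

**Condition A3.** $N\sigma_k^2\ge c_0$ for all $k$. For WR, also $\min(\tau_{wk},\tau_{lk})\ge c_0$ for all $k$.

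**Remark 1.** These conditions do not restrict $K$, the stage sizes after the first, or the correlations. Condition A2 holds with $V=Q$ for any hierarchy of $Q$ time-to-event or once-measured outcomes. Indeed, a component that has decided a pair continues to do so, and the result changes only when a higher component takes over. The condition also covers recurrent events whose number has a finite second moment. $\square$

A *boundary* is a vector $c\in(-\infty,\infty]^K$. Define
$$
F_c(k)=\Pr(Z_p>c_p\text{ for some }p\le k).
$$
Let $\hat F_c(k)$ be the same probability for $Z^*$, given the data. It can be computed at look $k$. For a positive boundary, crossing by look $k$ means $M_k(Z,c)>1$, where
$$
M_k(z,c)=\max_{p\le k}z_p^+/c_p .
$$

Call a centered Gaussian vector $Z$ with unit variances *$L$-regular* if there are $0\le s_1\le\dots\le s_K\le L$ such that $\mathbf E(Z_q-Z_p)^2\le s_q-s_p$ for $p<q$. The following lemma applies to any such vector.

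**Lemma 1.** *Stability of Gaussian First Passage*

For all $L,\underline c,\epsilon>0$ there is $\eta>0$ with the following property. Let $K$ be arbitrary, let $Z$ be $L$-regular, and let $c\in[\underline c,\infty]^K$. Put
$$
\mathcal B_\eta(c)=\Big\{c'\in[\underline c,\infty]^K:\ \max_p|F_{c'}(p)-F_c(p)|\le\eta\Big\}.
$$
Then, for every $k\le K$:

1. $\Pr\{|M_k(Z,c)-1|\le\eta\}\le\epsilon$.
2. $\Pr\big\{\sup_{c'\in\mathcal B_\eta(c)}|M_k(Z,c')-M_k(Z,c)|>\epsilon\big\}\le\epsilon$. $\square$

**Remark 2.** The supremum in part 2 is inside the probability, so $c'$ may be chosen after the path is seen. The boundaries themselves need not be close. For example, $c'$ may be infinite at most of the looks where $c$ is finite. $\square$

Let $d(X,Y)$ be the Prokhorov distance for $\|\cdot\|$. By Strassen's theorem, it is the infimum of the $\epsilon$ for which some coupling has $\Pr(\|X-Y\|>\epsilon)\le\epsilon$. Write $d^*$ when the first law is conditional on the data.

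**Theorem 1.** *Joint Normality and Stopping Law for Any Number of Looks*

Fix $\epsilon>0$ and $\alpha<1/2$. There are $N_0$ and $\eta>0$, depending only on $(\epsilon,\alpha,c_0,V)$, such that the following statements hold for all $N\ge N_0$ and all $K$.

1. *(Win and Loss Statistics)* Under A1 and A2,
$$
d\{\sqrt N(U-\tau),\sqrt NG\}\le\epsilon,\qquad \Pr\{d^*(\sqrt NG^*,\sqrt NG)>\epsilon\}\le\epsilon .
$$

2. *(Derived Statistics)* Under A1–A3, $d(T,Z)\le\epsilon$. With probability at least $1-\epsilon$, both $d^*(Z^*,Z)\le\epsilon$ and $\max_k|\hat\sigma_k/\sigma_k-1|\le\epsilon$.

3. *(Data-Dependent Boundaries)* Assume A1–A3, and let $0\le a_1\le\dots\le a_K\le\alpha$ be deterministic. Let $\hat c$ be any data-dependent boundary satisfying
$$
\Pr\Big\{\max_k|\hat F_{\hat c}(k)-a_k|>\eta\Big\}\le\eta. \tag{3.1}
$$
Let $c$ be any deterministic boundary with $F_c(k)=a_k$ for all $k$. Write $\mathcal E_k(b)=\{T_p>b_p\text{ for some }p\le k\}$. Then, for every $k$,
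$$
|\Pr\{\mathcal E_k(\hat c)\}-a_k|\le\epsilon,\qquad \Pr\{\mathcal E_k(\hat c)\,\triangle\,\mathcal E_k(c)\}\le\epsilon. \qquad\square
$$

**Remark 3.** For the frozen design, (2.1) is the canonical covariance. Fixing $K$ and letting the stage fractions converge, part 1 gives the main theorem of Zhang and Wu (2024). Their standardized version follows whenever the limiting variances are positive. $\square$

**Remark 4.** Two-sided boundaries are covered by the same proofs, with $|z_p|$ in place of $z_p^+$. Part 3 uses only part 2 and the regularity of $Z$, and every Gaussian vector with unit variances is $4K$-regular. For fixed $K$, it therefore applies to any asymptotically normal statistic with a consistently estimated correlation matrix, singular or not. $\square$

### 3.1 The Canonical Joint Distribution under Continued Follow-up

We now study the *null model*. The outcome history $H$ is independent of the follow-up times $0\le C_1\le\dots\le C_K\le u^*$ at the $K$ looks, and both arms have the same law. Here $u^*$ is a fixed horizon, and $C_k=0$ before entry. The death time has a continuous distribution. Put
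$$
\pi_k(u)=\Pr(C_k\ge u),\qquad 0<u\le u^* .
$$
At look $k$, a pair is compared over the window $[0,C_k\wedge C'_k]$, with death as the first tier. We distinguish two ways of scoring the lower tiers.

- **Shared-window scoring.** Nonfatal events are compared, in order of priority, over the same window. This is the usual rule.
- **Horizon scoring.** Lower tiers are used only when both patients have completed follow-up to $u^*$ alive. They are then compared by any antisymmetric rule with values in $\{-1,0,1\}$. Any number of tiers, margins and outcome types is allowed.

Without dropout, the two methods agree once follow-up is complete, provided they use the same lower-tier rule.

Assume $\tau_{wk}=\tau_{lk}>0$, and let $\Sigma_{pq}$ be the covariance of the Gaussian approximation to the log WR at looks $p$ and $q$. The canonical law is the identity $\Sigma_{pq}=\Sigma_{qq}$ for $p<q$. The inequality
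$$
\Sigma_{pq}\ge\Sigma_{qq} \tag{3.2}
$$
says that the correlation is at least its canonical value $(\Sigma_{qq}/\Sigma_{pp})^{1/2}$. In the null model, NB and WR have the same vector $Z$.

**Theorem 2.** *Scope of the Canonical Distribution*

Fix $p<q$, and suppose that $\pi_p$ is not identically zero.

1. *(Horizon Scoring)* Inequality (3.2) holds for every outcome law if and only if $\pi_p/\pi_q$ is nonincreasing on $\{\pi_q>0\}$. Equality holds for every outcome law if and only if this ratio is constant.

2. *(Shared-Window Scoring)* Let the tiers be death and first hospitalization. Let $C_k=\min\{(t_k-E)^+,u^*\}$, where $E$ is the entry time and $t_p<t_q$ are calendar times. Suppose some patients are still in follow-up at look $p$, that is, $\Pr(0<C_p<u^*)>0$. Then, whatever the distribution of $E$, some outcome law has $\Sigma_{pq}<\Sigma_{qq}$. $\square$

**Remark 5.** Let $A$ be the distribution function of the entry time, and let the dropout time $C$ be independent of entry. Then $\pi_k(u)=A(t_k-u)\Pr(C\ge u)$. The ratio in part 1 is nonincreasing whenever $\log A$ is concave. This includes uniform accrual, slowing accrual, and ramp-up of the form $A(t)\propto t^\gamma$. Freezing records after each stage gives a constant ratio, so the frozen design is an equality case. $\square$

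## 4. Type I Error Spending and Power

### 4.1 Spending with the Estimated Covariance

At look $k$, the recursion of Slud and Wei (1982) chooses $\hat c_k$ so that $\hat F_{\hat c}(k)$ equals the cumulative error to be spent. A solution exists because $Z_k^*$ has a continuous conditional law. We take $\hat c_k=\infty$ when nothing is to be spent.

**Corollary 1.** Assume $H_0$ and A1–A3. In each case below, the probability of rejection by look $k$ differs from $a_k$ by $o(1)$ as $N\to\infty$, uniformly in $k$ and $K$.

1. The amounts $a_1\le\dots\le a_K\le\alpha$ are prespecified.
2. The amounts spent are $\alpha^*\{\min(1,\max_{p\le k}\hat\sigma_p^{-2}/I_{\max})\}$, where $I_{\max}$ is prespecified and $\alpha^*:[0,1]\to[0,\alpha]$ is a fixed continuous spending function (Lan and DeMets, 1983). Here $a_k$ is the same expression with $\sigma_p$ in place of $\hat\sigma_p$.
3. The $a_k$ are prespecified, but the looks actually taken are selected from $1,\dots,K$ by an arbitrary rule that may use unblinded data. Each selected look $k$ spends up to $a_k$. The unspent part of $a_k$ never exceeds a deterministic $\eta_N\to0$. $\square$

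In each case (3.1) holds: exactly in the first, by Theorem 1(2) in the second, and by construction in the third. Data-driven timing of a few looks can inflate the error (Proschan and others, 1992). The third case shows that this inflation vanishes as the spending increments shrink, even without independent increments.

The second bound in Theorem 1(3) also concerns power. Under alternatives contiguous to the null, the probability that $\hat c$ and $c$ lead to different final decisions still tends to zero. Estimating the boundary therefore costs no power to first order.

### 4.2 Spending with the Canonical Law

The next result shows when standard group sequential software remains valid under continued follow-up.

**Corollary 2.** Consider the null model with horizon scoring. Suppose that $\pi_p/\pi_q$ is nonincreasing for all $p<q$, and that A1 and A3 hold for WR. Let $\hat I_k=\max_{p\le k}\hat\sigma_p^{-2}$, computed for the log WR.

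Choose one-sided boundaries from the canonical law with information levels $\hat I_k$, spending as in any case of Corollary 1. Then the WR test and the NB test both have Type I error at most $\alpha+o(1)$, uniformly in $K$. $\square$

## 5. Worst-Case Analysis

Corollary 2 restricts both the follow-up and the scoring. If either restriction is dropped, the information fractions no longer give any positive lower bound on the correlations.

**Proposition 1.** Let $0<\iota_1<\dots<\iota_K=1$. In each setting below, there is a sequence of null models in which $\Sigma_{KK}/\Sigma_{kk}\to\iota_k$ and the correlation matrix of $Z$ tends to the identity.

1. Death is the only outcome, and accrual is unrestricted.
2. Accrual is concave, and $K$ time-to-event tiers are scored over the shared window.

Along these sequences, the asymptotic level of a fixed boundary $c$ tends to $1-\prod_k\Phi(c_k)$. No null model with horizon scoring has a larger asymptotic level. $\square$

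For example, Zhang and Wu (2024) report the three-look boundary $(2.54,2.07,1.74)$ at the 5% level. Its worst-case level under horizon scoring is about 6.5%.

The effect grows with the number of looks. Consider a constant boundary $c$ calibrated for continuous canonical monitoring over information fractions $[1/2,1]$. It is valid under the canonical law for every $K$, whereas $1-\Phi(c)^K\to1$. The procedure of Section 4.1 is asymptotically exact in each of these models.

## 6. Concluding Remarks

Sequential win statistics need neither frozen records nor a small number of looks. With the estimated covariance, error spending is asymptotically exact under any frequency of monitoring. With the canonical covariance, it is valid under horizon scoring and log-concave accrual, and it can fail if either condition is removed.

Several limitations remain. Theorem 1 is uniform but gives no rate, because Lemma 1 is proved by compactness. The first look must carry a nonvanishing amount of information. We do not treat a growing number of looks for statistics with estimated censoring weights, which Mao and Kim (2026) cover for fixed $K$. Finally, Theorem 2 assumes identical arms, whereas Corollary 1 needs only equal win and loss probabilities.

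## References

Bebu, I. and Lachin, J. M. (2016). Large sample inference for a win ratio analysis of a composite outcome based on prioritized components. *Biostatistics* **17**, 178–187.

Beiglböck, M., Eder, M., Elgert, C. and Schmock, U. (2018). Geometry of distribution-constrained optimal stopping problems. *Probability Theory and Related Fields* **172**, 71–101.

Bergemann, T. and Hanson, T. (2026). Group sequential methods for the win ratio. arXiv:2601.22525.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* **12**, 239–252.

Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Statistics in Medicine* **29**, 3245–3257.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

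Ekström, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. *Annals of Applied Probability* **26**, 3154–3177.

Gu, M. G. and Lai, T. L. (1991). Weak convergence of time-sequential censored rank statistics with applications to sequential testing in clinical trials. *Annals of Statistics* **19**, 1403–1433.

Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. *Biometrika* **70**, 659–663.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Loynes, R. M. (1970). Stopping times on Brownian motion: some properties of Root's construction. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **16**, 211–218.

Mao, L. and Kim, K. (2026). Group sequential analysis of pairwise treatment effects under continuing follow-up. arXiv:2612.17891.

Nowak, C. P., Mütze, T. and Konietschke, F. (2022). Group sequential methods for the Mann–Whitney parameter. *Statistical Methods in Medical Research* **31**, 2004–2020.

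Pocock, S. J., Ariti, C. A., Collier, T. J. and Wang, D. (2012). The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. *European Heart Journal* **33**, 176–182.

Proschan, M. A., Follmann, D. A. and Waclawiw, M. A. (1992). Effects of assumption violations on type I error rate in group sequential monitoring. *Biometrics* **48**, 1131–1143.

Schoenfeld, D. A., Ramchandani, R. and Finkelstein, D. M. (2022). Designing a longitudinal clinical trial based on a composite endpoint: sample size, monitoring, and adaptation. *Statistics in Medicine* **41**, 4745–4755.

Slud, E. and Wei, L. J. (1982). Two-sample repeated significance tests based on the modified Wilcoxon statistic. *Journal of the American Statistical Association* **77**, 862–868.

Zhang, B. and Wu, Y. (2024). Sequential design with derived win statistics. arXiv:2410.06281.

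## Appendix

We use four classical facts about centered Gaussian laws.

- On a separable Banach space, such a law is log-concave (Borell, 1974), and its support is a closed linear subspace (Bogachev, 1998).
- *Slepian's inequality:* with variances fixed, increasing the correlations cannot decrease $\Pr(Z_k\le c_k\text{ for all }k)$.
- *Sudakov–Fernique inequality:* increasing every $\mathbf E(Y_p-Y_q)^2$ cannot decrease $\mathbf E\max_kY_k$.
- *Concentration:* $\Pr(\|Y\|>\mathbf E\|Y\|+x)\le\exp\{-x^2/(2\max_k\mathbf EY_k^2)\}$.

For the last three, see Ledoux and Talagrand (1991).

## A. Proof of Lemma 1

Discarding coordinates after $k$ preserves regularity and only relaxes the constraint on $c'$. We may therefore take $k=K$. Consider any sequence $(Z^n,c^n)$, with arbitrary dimensions $K_n$, and any $\eta_n\to0$. It suffices to show that both probabilities in the lemma tend to zero along a subsequence.

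**Step 1: limiting process and boundary.** Place coordinate $k$ of $Z^n$ at time $s^n_k+k/K_n\in(0,L+1]$. Interpolate linearly, and extend by constants to $J=[0,L+2]$. The resulting Gaussian process has variance at most one and satisfies
$$
\mathbf E\{Z^n(t)-Z^n(s)\}^2\le3|t-s| .
$$
Kolmogorov's criterion gives tightness in $C(J)$. By passing to a subsequence and using Skorokhod's representation, we may assume that $Z^n\to Z^\infty$ uniformly, almost surely. The limit is a centered Gaussian element of $C(J)$. Denote its support by $\mathcal S$.

Represent a boundary $c$ by the function $w$ that equals $1/c_k$ at the $k$th time point and zero elsewhere. Identify $w$ with the compact set
$$
\Gamma=\{(t,y):0\le y\le w(t)\}\subset J\times[0,1/\underline c].
$$
Any sequence of these sets has a subsequence that converges in Hausdorff distance. The limit is again a set of this form, for an upper semicontinuous $w$ vanishing on $(L+1,L+2]$. We may assume that the sets $\Gamma_n$ of $c^n$ converge to $\Gamma$.

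For $z\in C(J)$, define
$$
M_t(z,\Gamma)=\max\{yz(s):(s,y)\in\Gamma,\ s\le t\},\qquad M=M_{L+2}.
$$
This functional is nonnegative, convex, positively homogeneous and $(1/\underline c)$-Lipschitz in $z$. For a finite boundary vector, $M$ is the functional $M_K$ of the lemma. If $z_n\to z$ and $\Gamma_n\to\Gamma$, compactness gives
$$
\limsup_nM_t(z_n,\Gamma_n)\le M_t(z,\Gamma)\le\liminf_nM_{t'}(z_n,\Gamma_n),\qquad t<t'. \tag{A.1}
$$
Taking $t=L+1$ and $t'=L+2$ shows that $M(z_n,\Gamma_n)\to M(z,\Gamma)$.

**Step 2: no atom at one.** Let $g(x)=\Pr\{M_t(Z^\infty,\Gamma)\le x\}$. It is positive for $x>0$, because $0\in\mathcal S$. It is log-concave, because $M_t$ is convex and the Gaussian law is log-concave. Hence $g$ is continuous on $(0,\infty)$, and
$$
\Pr\{M_t(Z^\infty,\Gamma)=1\}=0 . \tag{A.2}
$$
Since $M(Z^n,\Gamma_n)\to M(Z^\infty,\Gamma)$ almost surely, part 1 follows.

**Step 3: equal first-passage laws.** Let $c'^n\in\mathcal B_{\eta_n}(c^n)$, and suppose that their sets $\Gamma'_n$ converge to $\Gamma'$ along a subsequence. Let $w$ and $w'$ be the functions of $\Gamma$ and $\Gamma'$. Define
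$$
\theta=\min\{t:w(t)Z^\infty(t)\ge1\},
$$
with $\theta=\infty$ if the set is empty, and define $\theta'$ from $w'$. The sets are compact, so the minima are attained. For $t<t'$, (A.1), (A.2) and Fatou's lemma give
$$
\begin{aligned}
\Pr(\theta\le t)&\le\liminf_n\Pr\{M_{t'}(Z^n,\Gamma_n)>1\}\\
&=\liminf_n\Pr\{M_{t'}(Z^n,\Gamma'_n)>1\}\le\Pr(\theta'\le t').
\end{aligned}
$$
Let $t'\downarrow t$, and then exchange the two boundaries. This shows that $\theta$ and $\theta'$ have the same law on $[0,L+1]\cup\{\infty\}$.

**Step 4: equal functionals.** We first use Loynes's argument. Let $B=\{t\in J:w(t)\ge w'(t)\}$, a Borel set. Suppose $\theta\wedge\theta'=t<\infty$. Then $\theta=t$ if $t\in B$, and $\theta'=t$ otherwise. Therefore
$$
\Pr(\theta\wedge\theta'<\infty)\le\Pr(\theta\in B)+\Pr(\theta'\in J\setminus B)=\Pr(\theta<\infty).
$$
The right side also equals $\Pr(\theta'<\infty)$. It follows that $\{M(Z^\infty,\Gamma)\ge1\}$ and $\{M(Z^\infty,\Gamma')\ge1\}$ agree almost surely.

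Now suppose that $M(z,\Gamma)<M(z,\Gamma')$ for some $z\in\mathcal S$. By homogeneity, a positive multiple of $z$ lies in the open set
$$
\{x:M(x,\Gamma)<1<M(x,\Gamma')\}.
$$
That multiple belongs to $\mathcal S$, so this set has positive probability, a contradiction. By symmetry,
$$
M(z,\Gamma)=M(z,\Gamma')\qquad\text{for every }z\in\mathcal S. \tag{A.3}
$$

**Step 5: uniformity.** Let $D_n(z)$ be the supremum of $|M(z,\Gamma'_n)-M(z,\Gamma_n)|$ over all boundaries in $\mathcal B_{\eta_n}(c^n)$. Suppose that $D_n(z)\not\to0$ for some $z\in\mathcal S$. Choose nearly maximizing boundaries and extract a convergent subsequence. Their limit contradicts (A.3).

Thus $D_n\to0$ pointwise on $\mathcal S$. Each $D_n$ is $(2/\underline c)$-Lipschitz, and $Z^\infty\in\mathcal S$ almost surely. Hence $D_n(Z^n)\to0$ almost surely, which proves part 2. $\square$

## B. Proof of Theorem 1

It suffices to consider an arbitrary sequence of trials with $N\to\infty$ and to prove convergence to zero. Constants $C$ depend only on $c_0$ and $V$. The win and loss components are bounded separately, and we suppress their index.

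### B.1 A Maximal Inequality

Let $Y_0=0,Y_1,\dots,Y_K$ be centered Gaussian with $\mathbf E(Y_q-Y_p)^2\le s_q-s_p$, where $s_0=0$. Sudakov–Fernique comparison with Brownian motion gives $\mathbf E\|Y\|\le2\sqrt{s_K}$. Concentration then gives
$$
\mathbf E\|Y\|^r\le Cs_K^{r/2},\qquad r=2,4. \tag{B.1}
$$

For independent bounded random sequences $X_i$, it follows that
$$
\mathbf E\Big\|\sum_i(X_i-\mathbf EX_i)\Big\|^r\le C\,\mathbf E\Big\|\sum_i\xi_iX_i\Big\|^r\le C\,\mathbf E\Big\{\sum_i\|X_i\|\operatorname{tv}(X_i)\Big\}^{r/2}. \tag{B.2}
$$
The first inequality is Gaussian symmetrization. For the second, condition on the $X_i$ and apply (B.1) with
$$
s_k=2\sum_i\|X_i\|\sum_{p\le k}|X_{ip}-X_{i,p-1}|,\qquad X_{i0}=0 .
$$
The second inequality does not require the $X_i$ to be independent.

### B.2 Proof of Part 1

**Linearization.** For a treated patient, put
$$
Y_{ik}=\frac N{m_k}\mathbb 1\{i\le m_k\}(\psi^i_k-\tau_k).
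$$
Define the control sequences likewise, and index all patients by $a=1,\dots,N$. The $Y_a$ are independent and centered, and $\hat U=N^{-1}\sum_aY_a$.

We have $\operatorname{tv}(xy)\le\|x\|\operatorname{tv}(y)+\|y\|\operatorname{tv}(x)$. Together with A1, A2 and Jensen's inequality, this gives
$$
\|Y_a\|\le C,\qquad \mathbf E\operatorname{tv}(Y_a)^2\le C .
$$
In particular, (B.2) gives $\mathbf E\|\hat U\|^2\le C/N$.

Next, let $X_{ik}=\mathbb 1\{i\le m_k\}(\hat\psi^i_k-\psi^i_k)$. The same product rule gives $\mathbf E\operatorname{tv}(X_i)^2\le C$. Apply (B.2), conditionally on $\mathcal D_i$, to the sum over controls that defines $\hat\psi^i_k$. This gives $\mathbf E\|X_i\|^2\le C/N$. By Cauchy–Schwarz,
$$
\mathbf E\sum_i\|X_i\|\operatorname{tv}(X_i)\le C\sqrt N. \tag{B.3}
$$

Direct substitution shows that
$$
U_k-\tau_k-\hat U_k=\frac1{m_k}\sum_i\big\{X_{ik}-\mathbf E(X_{ik}\mid\text{controls})\big\}.
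$$
Given the controls, the $X_i$ are independent. Thus (B.2) and (B.3) yield
$$
\mathbf E\|U-\tau-\hat U\|^2\le CN^{-3/2},\qquad \mathbf E\|U-\tau\|^2\le C/N. \tag{B.4}
$$

Put $\tilde G=N^{-1}\sum_a\xi_aY_a$. The treated part of $G^*_k-\tilde G_k$ is
$$
\frac1{m_k}\sum_i\xi_iX_{ik}-(U_k-\tau_k)\frac1{m_k}\sum_{i\le m_k}\xi_i .
$$
We bound the first term by (B.2) and (B.3), and the second by (B.4) and Doob's inequality. The control part is symmetric. Hence
$$
\mathbf E\|G^*-\tilde G\|^2\le CN^{-3/2}. \tag{B.5}
$$

**Reduction to boundedly many looks.** Summing over both components, define
$$
\kappa_k=\sum_{\nu}\sum_{p=2}^k\Big\{\frac1N\sum_a\mathbf E|Y_{a\nu p}-Y_{a\nu,p-1}|+|\tau_{\nu p}-\tau_{\nu,p-1}|\Big\}.
$$
Then $\kappa_K\le C$. Since the $Y_a$ are bounded,
$$
N\,\mathbf E|G_q-G_p|^2\le C(\kappa_q-\kappa_p). \tag{B.6}
$$

Fix $\delta\in(0,1]$, and group the looks by the value of $\lfloor\kappa_k/\delta\rfloor$. There are at most $C/\delta$ groups, each consisting of consecutive looks. Let $\bar k$ be the first look in the group of $k$, and let $b_{aI}$ be the variation of $Y_a$ within group $I$. Then
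$$
\sum_a\mathbf Eb_{aI}\le N\delta,\qquad \sum_Ib_{aI}^2\le\operatorname{tv}(Y_a)^2 .
$$
Applying (B.2) with $r=4$ within each group gives
$$
N^2\,\mathbf E\max_k|\hat U_k-\hat U_{\bar k}|^4\le\frac C{N^2}\sum_I\Big\{(N\delta)^2+\sum_a\mathbf Eb_{aI}^2\Big\}\le C(\delta+N^{-1}). \tag{B.7}
$$
The same bound holds for $\tilde G$, by (B.2). It holds for $G$, by (B.1) and (B.6).

**The retained looks.** For fixed $\delta$, the vectors indexed by the looks $\bar k$ have bounded dimension. Every subsequence has a further subsequence along which the dimension is constant and the covariance of $\sqrt NG$ converges. Along it, the Lindeberg theorem shows that $\sqrt N\hat U$ and $\sqrt NG$ have the same limit at these looks.

The conditional covariance of $\sqrt N\tilde G$ at these looks is $N^{-1}\sum_aY_aY_a^\top$. It differs from its expectation by $O_P(N^{-1/2})$, so the conditional law has the same limit in probability.

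Combine these facts with (B.4), (B.5) and (B.7), using Markov's inequality for the conditional statements. Letting $N\to\infty$ and then $\delta\to0$ proves part 1.

### B.3 Proof of Part 2

By A3, the first two derivatives of $f$ are bounded in a fixed neighborhood of every $\tau_k$. By (B.2), (B.4) and (B.5), both $\|U-\tau\|$ and $\|G^*\|$ are $O_P(N^{-1/2})$. Uniformly in $k$, therefore,
$$
\begin{aligned}
\sqrt N\{f(U_k)-f(\tau_k)\}&=\sqrt N\,\nabla f(\tau_k)^\top(U_k-\tau_k)+o_P(1),\\
\sqrt N\,\nabla f(U_k)^\top G^*_k&=\sqrt N\,\nabla f(\tau_k)^\top G^*_k+o_P(1).
\end{aligned}
$$

Part 1 now shows that the laws $\mathcal N(0,N\hat\sigma_k^2)$ and $\mathcal N(0,N\sigma_k^2)$ are close in Prokhorov distance, uniformly in $k$, in probability. Since $c_0\le N\sigma_k^2\le C$, this forces $\max_k|\hat\sigma_k/\sigma_k-1|\to0$ in probability. Dividing by $\sqrt N\hat\sigma_k$ proves part 2.

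We also need the regularity of $Z$. Put $x_k=\sqrt N\,\nabla f(\tau_k)^\top G_k$. By (B.6) and the definition of $\kappa$,
$$
\mathbf E(x_q-x_p)^2\le C(\kappa_q-\kappa_p).
$$
The $L^2$ norms of the $x_k$ are at least $\sqrt{c_0}$. Normalizing therefore multiplies $L^2$ distances by at most $2/\sqrt{c_0}$. Hence $Z$ is $L$-regular for some $L=L(c_0,V)$.

### B.4 Proof of Part 3

Let $\eta_N\to0$ in (3.1), and let $k=k_N$ be arbitrary. Fix $\alpha'\in(\alpha,1/2)$, and put $\underline c=\Phi^{-1}(1-\alpha')>0$.

Every $Z_p$ is standard normal, and so is every $Z_p^*$ given the data. A boundary with total crossing probability at most $\alpha'$ is therefore at least $\underline c$ at every look. Thus $c\ge\underline c$, and $\hat c\ge\underline c$ with probability tending to one.

For $b\ge\underline c$, each functional $M_p(\cdot,b)$ is $(1/\underline c)$-Lipschitz. Part 2 and Lemma 1(1) consequently give
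$$
\sup_{b\ge\underline c}\max_p|\hat F_b(p)-F_b(p)|\to0\quad\text{in probability}.
$$
Together with (3.1), this provides a deterministic $\eta'_N\to0$ such that
$$
\Pr\{\hat c\in\mathcal B_{\eta'_N}(c)\}\to1. \tag{B.8}
$$

Define
$$
D_N(z)=\sup_{c'\in\mathcal B_{\eta'_N}(c)}|M_k(z,c')-M_k(z,c)| .
$$
Lemma 1(2) gives $D_N(Z)\to0$ in probability. The function $D_N$ is deterministic and $(2/\underline c)$-Lipschitz, and $d(T,Z)\to0$. Hence $D_N(T)\to0$ in probability. By (B.8),
$$
M_k(T,\hat c)-M_k(T,c)\to0\quad\text{in probability}.
$$

Finally, Lemma 1(1) and $d(T,Z)\to0$ show that $M_k(T,c)$ lies in any shrinking neighborhood of one with probability tending to zero. They also give $\Pr\{M_k(T,c)>1\}-a_k\to0$. Both assertions follow. $\square$

## C. Proof of Theorem 2

Write $\tau_k$ for the common win and loss probability. Let $g_k=\psi^1_{wk}-\psi^1_{lk}$ be the net score of a treated patient, and put $v_{pq}=\mathbf Eg_pg_q$. By antisymmetry, a control's score is the negative of the same function of its record. Hence
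$$
\Sigma_{pq}=\Big(\frac1m+\frac1n\Big)\frac{v_{pq}}{\tau_p\tau_q}. \tag{C.1}
$$

### C.1 Proof of Part 1

Let the death time $D$ have distribution function $F$, survival function $S$ and counting-process martingale $\mathcal M$. Let $X,X'$ be independent copies of the lower-tier data of a patient who is alive at $u^*$, and let $\phi(X,X')$ be their comparison. Put
$$
b(x)=\mathbf E\phi(x,X'),\qquad \beta=\mathbf Eb(X)^2,\qquad \gamma=\Pr\{\phi(X,X')=1\}.
$$
Antisymmetry gives $\mathbf Eb(X)=0$ and
$$
0\le\mathbf E\{\phi(X,X')-b(X)+b(X')\}^2=2\gamma-2\beta . \tag{C.2}
$$

Given a patient's record, the probability of a win on death is $\int_0^{D\wedge C_k}\pi_k\,dF$. The probability of a loss on death is $\mathbb 1\{D\le C_k\}\pi_k(D)S(D)$. Thus
$$
g_k=-\int_0^{C_k}\pi_kS\,d\mathcal M+\pi_k(u^*)S(u^*)\,\mathbb 1\{C_k=u^*,\,D>u^*\}\,b(X).
$$
The last term has mean zero given the follow-up times and the death history up to $u^*$. It is therefore uncorrelated with the martingale term at every look.

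Let $\mu$ be the measure $S\,dF$ on $(0,u^*)$, together with an atom of mass $S(u^*)^2\gamma$ at $u^*$. Set $r(u)=S(u)$ for $u<u^*$, and $r(u^*)=S(u^*)\beta/\gamma$, with $0/0=0$. By (C.2), $r$ is nonincreasing. Since $C_p\le C_q$, the martingale isometry gives
$$
\tau_k=\int\pi_k^2\,d\mu,\qquad v_{pq}=\int\pi_p^2\pi_q\,r\,d\mu\quad(p\le q). \tag{C.3}
$$
For death alone, this is the Gehan covariance studied by Slud and Wei (1982).

Let $P_k$ be the probability measure $\pi_k^2\,d\mu/\tau_k$. By (C.1) and (C.3), $\Sigma_{pq}-\Sigma_{qq}$ is a positive multiple of
$$
\int\pi_qr\,dP_p-\int\pi_qr\,dP_q=\mathbf{Cov}_{P_q}\Big(\pi_qr,\ \frac{dP_p}{dP_q}\Big). \tag{C.4}
$$
The function $\pi_qr$ is nonincreasing, and $dP_p/dP_q$ is proportional to $(\pi_p/\pi_q)^2$. If this ratio is nonincreasing, (C.4) is nonnegative by Chebyshev's association inequality. If it is constant, (C.4) is zero.

For the converses, take $u_1<u_2$ with $\pi_q(u_2)>0$ at which $\pi_p/\pi_q$ takes different values. Then $\pi_p(u_1)>0$. Put
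$$
x_k=\pi_k(u_2)/\pi_k(u_1).
$$
Let $F$ place mass $1/2$ uniformly on each of $(u_1-\varepsilon,u_1)$ and $(u_2-\varepsilon,u_2)$. The functions $\pi_k$ are left-continuous, so as $\varepsilon\to0$,
$$
\int\pi_qr\,dP_k\ \longrightarrow\ \frac{3\cdot\frac79\pi_q(u_1)+x_k^2\cdot\frac13\pi_q(u_2)}{3+x_k^2}.
$$
The right side is strictly decreasing in $x_k$. For small $\varepsilon$, (C.4) therefore has the sign of $x_q-x_p$. It is nonzero, and it is negative when $\pi_p/\pi_q$ is larger at $u_2$ than at $u_1$. This proves both converses.

### C.2 Proof of Part 2

Choose $0<u_1<u_2\le u^*$ such that $u_2-u_1\le t_q-t_p$ and $\Pr(u_1\le C_p<u_2)>0$. Then $C_p\ge u_1$ implies $C_q\ge u_2$. With $x_k$ as above, we have $x_p<1$ and $x_q>0$.

If $x_p>x_q$, use the preceding example with no hospitalizations. Suppose, then, that $x_p\le x_q$.

Let $R$ be uniform on $(-1,1)$. Place hospitalization at $u_1-\varepsilon(1-R)$ and death at $u_2-\varepsilon(1+R)$, so that death reverses the ordering given by hospitalization. As $\varepsilon\to0$, we have $\tau_k\to\pi_k(u_1)^2/2$ and, in $L^2$,
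$$
g_k\to R\,\pi_k(u_1)\big[\mathbb 1\{C_k\ge u_1\}-2x_k\mathbb 1\{C_k\ge u_2\}\big].
$$
Apart from the common factor $\frac43(m^{-1}+n^{-1})/\pi_q(u_1)$, the limits of $\Sigma_{pq}$ and $\Sigma_{qq}$ are
$$
(1-2x_q)(1-2x_p^2)\qquad\text{and}\qquad1-4x_q^2+4x_q^3 .
$$

Their difference is affine in $x_p^2\in[0,x_q^2]$. At $x_p=0$ it equals $-2x_q(1-2x_q+2x_q^2)<0$. At $x_p=x_q$ it equals $-2x_q(1-x_q)\le0$, with equality only when $x_p=x_q=1$. Since $x_p<1$, the difference is strictly negative. Thus $\Sigma_{pq}<\Sigma_{qq}$ for small $\varepsilon$. $\square$

## D. Proof of Corollary 2

Under horizon scoring the result of a pair changes at most once, so A2 holds with $V=1$. Condition A3 for NB follows from A3 for WR, with a smaller constant.

Theorem 2 and Cauchy–Schwarz give $\Sigma_{qq}\le\Sigma_{pq}\le(\Sigma_{pp}\Sigma_{qq})^{1/2}$. Hence $I_k=\sigma_k^{-2}$ is nondecreasing. Also, $I_k/N$ lies in a fixed compact subinterval of $(0,\infty)$.

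Let $W$ be Brownian motion, and put $B_k=W(I_k/N)/(I_k/N)^{1/2}$. This is the canonical vector. It is regular, because
$$
\mathbf E(B_q-B_p)^2=2\{1-(I_p/I_q)^{1/2}\}\le\log(I_q/I_p).
$$
By Theorem 1(2), $\max_k|\hat I_k/I_k-1|\to0$ in probability. Using the same $W$ for both vectors shows that the estimated canonical law approaches the law of $B$ in Prokhorov distance.

Let $c$ be a boundary that spends the deterministic amounts $a_k$ exactly for $B$. The argument for (B.8), applied to $B$, gives $\hat c\in\mathcal B_{\eta_N}(c)$ with probability tending to one, for some $\eta_N\to0$. Here the class is defined through $B$.

Let $c^-$ be the coordinatewise infimum of this class. It is deterministic, and
$$
M_K(z,c^-)=\sup_{c'\in\mathcal B_{\eta_N}(c)}M_K(z,c').
$$
By Lemma 1, $B$ crosses $c^-$ with probability at most $\alpha+o(1)$. By (3.2) and Slepian's inequality, the same bound holds for $Z$. Theorem 1(2) and Lemma 1(1) transfer it to $T$. Since $\hat c\ge c^-$ with probability tending to one, the result follows. $\square$

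## E. Proof of Proposition 1

In both constructions there is no dropout, $u^*\ge t_K$, and $\varepsilon\to0$.

**Setting 1.** Let the death time be standard exponential. Put $\lambda_k=\iota_k\varepsilon^k$ and $t_k=\lambda_1+\dots+\lambda_k$, with $t_0=0$. A fraction $e_k\propto\varepsilon^{K-k}$ of the patients enters at time $t_{k-1}$. Then
$$
\pi_k(u)=\sum_{j\le k}e_j\,\mathbb 1\{u\le\lambda_j+\dots+\lambda_k\}.
$$

In the $L^2$ and $L^3$ norms, the term $j=k$ dominates this sum. Also, $S\to1$ uniformly on $[0,t_K]$. Formula (C.3) gives
$$
\tau_k\sim e_k^2\lambda_k,\qquad v_{kk}\sim e_k^3\lambda_k .
$$
The information at look $k$ is therefore asymptotically proportional to $e_k\lambda_k\sim\iota_k\varepsilon^K$.

For $p<q$,
$$
v_{pq}\le(\sup_u\pi_p)^2\int\pi_q\,du=O(e_p^2\varepsilon^K).
$$
The correlation is thus $O(e_p/e_q)$, which tends to zero.

**Setting 2.** Put $y_k=\varepsilon^{-2k}$ and $t_k=\varepsilon^{-2k-1}$. Let the accrual curve interpolate linearly between $(0,0)$ and the points $(y_k,\iota_k)$. It is concave for small $\varepsilon$.

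Take independent $R_1,\dots,R_K$, uniform on $(-1,1)$. Let tier $K-k+1$ occur at follow-up time $t_k(3+R_k)/8$. Tier 1, death, occurs last.

At look $k$, no tier with higher priority than $K-k+1$ has occurred. Every patient who entered by $y_k$ has experienced tier $K-k+1$. The fraction entering between $y_k$ and $t_k$ tends to zero. Hence
$$
g_k-\iota_kR_k\mathbb 1\{E\le y_k\}\to0\quad\text{in }L^2,\qquad \tau_k\to\iota_k^2/2 .
$$
It follows that $v_{kk}\to\iota_k^3/3$ and that $v_{pq}\to0$ for $p\ne q$. By (C.1), the information at look $k$ is asymptotically proportional to $\iota_k$.

**The level.** Each fixed model above satisfies A1–A3 for some constants, provided the allocation ratio is bounded away from zero and infinity. By Theorem 1(2), the asymptotic level of $c$ is $F_c(K)$. This tends to $1-\prod_k\Phi(c_k)$ as the correlations vanish.

Under horizon scoring, (C.3) shows that all correlations are nonnegative. Slepian's inequality then gives $F_c(K)\le1-\prod_k\Phi(c_k)$. $\square$
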